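# Computing Stationary Densities for Markov Chains from One Sample Path: Efficiency and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The look-ahead estimator of a stationary density has error of order $n^{-1/2}$ in the runlength $n$. We construct a calibrated version that uses the same sample path and evaluates the transition density only at visited states and target points. Under the hypotheses of the look-ahead central limit theorem, for an aperiodic chain, its limiting covariance is never larger and can vanish. That covariance is optimal among regular estimators with this information, provided bounded functions are dense in the null space of the transition operator. Under a source condition of order $s\in(0,1]$ and a tail condition of order $\alpha\in(0,1]$, a version tuned to these conditions converges at rate $n^{-(1+s\alpha)/2}$ up to a logarithmic factor, and this exponent is minimax for such estimators. In two families of examples the exponent is independent of the dimension. The gain is per simulated transition and requires additional density evaluations.

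*Key words:* Markov chain, density estimator, simulation, control variate, minimax rate.

## 1. Introduction

Let $X=(X_j:j\ge0)$ be a Markov chain with transition operator $P$ and a transition density $p$ that can be evaluated. Henderson and Glynn (2001) proposed computing its stationary density $\pi(y)$ by the look-ahead estimator
$$\pi_n(y)=\frac1n\sum_{j=0}^{n-1}p(X_j,y).$$
Their main steady-state result, Theorem 3, is a central limit theorem (CLT) at rate $n^{-1/2}$ in every dimension.

Stachurski and Martin (2008) and Braun et al. (2012) obtained global versions, including asymptotic normality in $L^2$. McKeague and Wefelmeyer (2000) and Azaïs et al. (2026) studied the effect of looking several steps ahead. In all of this work the rate is $n^{-1/2}$.

We ask how accurately $\pi(y)$ can be computed from the same run. Call an estimator *path-based* if it is a function of $X_0,\dots,X_{n-1}$, the target points, and the values of $p$ at pairs of these points. It is given no integral against $P(x,\cdot)$ and no unnormalized version of $\pi$. The estimator $\pi_n(y)$ is path-based. We construct another one, the *calibrated look-ahead estimator*, for which we prove the following.

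1. Under the hypotheses of Henderson and Glynn's theorem, with aperiodicity made explicit, the asymptotic variance is $\|\Pi u\|^2$ in place of $\|u\|^2-\|Pu\|^2$. Here $u$ solves Poisson's equation and $\Pi$ projects onto the null space $\ker P$ (Theorem 4). The new variance is never larger. For reversible chains it is zero at almost every admissible $y$.
2. If bounded functions are dense in $\ker P$, no regular path-based estimator has a smaller asymptotic variance (Theorem 6).
3. Under two further conditions, of orders $s,\alpha\in(0,1]$, and with tuning that uses their constants, the root mean squared error is $O(n^{-(1+s\alpha)/2}(\log n)^7)$ (Theorem 7).
4. Under those conditions, no path-based estimator has a better worst-case exponent (Theorem 8).

For the Gaussian autoregression used by Henderson and Glynn, the error becomes $O(n^{-5/6+\epsilon})$ for every $\epsilon>0$. For a nonlinear ring of oscillators it becomes $O(n^{-4/5}(\log n)^7)$. Both exponents hold in every dimension, although the constants depend on it.

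The idea is easiest to see for $B$ independent stationary transitions $(Z_i,Z_i')$. Put
$$p_B(z)=\frac1B\sum_{i=1}^Bp(Z_i,z),\qquad q_i(z)=\frac{p(Z_i,z)}{Bp_B(z)},\qquad q=(q_1,\dots,q_B),\tag{1}$$
with $0/0=0$. Each $p(Z_i,\cdot)$ integrates to one. Hence, for any $v\in\mathbb R^B$, the function $g=v\cdot q$ satisfies
$$\sum_iPg(Z_i)=\sum_iv_i.\tag{2}$$
Thus $\sum_i(g(Z_i')-v_i)$ is a control variate, even though no single $Pg(Z_i)$ is known. As $B$ grows, such functions $g$ approximate the range of the adjoint $P^*$. They can therefore cancel all of $u$ except its component in $\ker P$.

Several ingredients are known. The weights (1) are the balance heuristic of Veach and Guibas (1995), and Owen and Zhou (2000) used mixture components as controls. Martingale controls built from Poisson's equation appear in Henderson and Glynn (2002), where $Pg$ must be computable.

The closest work is the likelihood approach of Kong et al. (2003), from which we take the idea of treating the reference measure as unknown. They observed faster than $n^{-1/2}$ convergence for the normalizing constant of a stationary density known up to that constant. Tan (2004) proved optimality results for independent samples from finitely many densities. Tan (2008) and Schuster and Klebanov (2021) used mixture weights along a chain to integrate known functions.

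Rates beyond $n^{-1/2}$ are also available from score functions (Oates et al. 2017), growing families of known controls (Portier and Segers 2019), and kernel smoothing for known smooth integrands (Azaïs et al. 2018). Fan and Glynn (2026) give efficiency bounds for a different model, with a known recursion and an unknown noise law. To our knowledge, the covariance bound and the minimax rates below are new.

The estimator is defined in §2, and a finite-sample bound is proved in §3. We derive the CLT and its optimality in §4, and the minimax rates in §5. Examples are given in §6 and conclusions in §7.

## 2. Computing densities with calibrated look-ahead estimators

The state space $S$ carries a countably generated $\sigma$-field.

**ASSUMPTION 1.** *We have $P(x,dz)=p(x,z)\gamma(dz)$, where $\gamma$ is $\sigma$-finite and $p:S\times S\to[0,\infty)$ is measurable.*

**ASSUMPTION 2.** *The chain is aperiodic. For some set $S_0$, probability $\varphi$, integer $m\ge1$, positive constants $\lambda,a,b$, and function $V:S\to[1,\infty)$,*
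$$P^m(x,\cdot)\ge\lambda\varphi\quad(x\in S_0),\qquad PV\le(1-a)V+b1_{S_0}.$$

These are Assumptions 1 and 3 of Henderson and Glynn (2001). Aperiodicity is implicit there, since the chain is described as geometrically ergodic.

Let $\pi$ be the stationary law. Its density is taken to be $\pi(z)=\int\pi(dx)p(x,z)$ at every $z$. We write $\pi g=\int g\,d\pi$, and use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2(\pi)$. The law of $X$ with initial distribution $\mu$ is $\mathbb P_\mu$. Set
$$k(x,z)=\frac{p(x,z)}{\pi(z)},\qquad P^*v(z)=\int\pi(dx)v(x)k(x,z)=\mathbb E_\pi[v(X_0)\mid X_1=z].$$
Let $\Lambda$ denote $k(X_0,X_1)$ under $\mathbb P_\pi$. It lies in $(0,\infty)$ almost surely.

By Jensen's inequality, $V^{1/2}$ also satisfies a geometric drift condition. Theorems 14.3.7 and 16.0.1 of Meyn and Tweedie (1993) then give $\pi V\le b/a$, and constants $C<\infty$ and $\beta<1$ such that
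$$|P^jg-\pi g|\le C\beta^jV^{1/2}\qquad(j\ge0,\ |g|\le V^{1/2}).\tag{3}$$

Call $y$ *admissible* if $f=p(\cdot,y)\le V^{1/2}$. For such $y$, there are a constant $D\ge1$ and a finite function $W$ with
$$\|f\|\le D,\qquad\|W\|\le D,\qquad|P^jg-\pi g|\le e^{-j/D}W\quad(j\ge0,\ |g|\le1+f).\tag{4}$$
The function $u=u_y=\sum_{j\ge0}(P^jf-\pi f)$ belongs to $L^2(\pi)$ and solves Poisson's equation $u-Pu=f-\pi(y)$.

For admissible $\vec y=(y_1,\dots,y_J)$, Henderson and Glynn's theorem gives $n^{1/2}(\pi_n(\vec y)-\pi(\vec y))\Rightarrow N(0,\Sigma)$. The usual martingale decomposition identifies the covariance as
$$\Sigma_{ij}=\langle u_{y_i},u_{y_j}\rangle-\langle Pu_{y_i},Pu_{y_j}\rangle.$$

We now define the estimator. Put $\ell=\lceil(\log n)^2\rceil$. The parameters are integers $2\le B\le n/\ell^3$ and $2\le K\le\ell$, and real numbers $R\ge1$ and $\tau>0$.

*Dividing the run.* Extract in succession $2\ell B$ single transitions, and then $B$ segments of
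$$L=\lfloor(n-1)/B\rfloor-2\ell^2-3\ell$$
transitions each. Skip $\ell$ transitions before every extracted piece. Then $BL=n(1-O(1/\ell))$, and we take $n$ large enough that $BL\ge n/2$.

Group the single transitions into $2\ell$ *pilot blocks* of size $B$. Write the $i$th segment as $(Z_i^0,\dots,Z_i^L)$. For $0\le t<L$, the transitions $(Z_i^t,Z_i^{t+1})_{i\le B}$ form *production block* $t$. Every block has its own functions $p_B$ and $q$, defined by (1).

*Approximating $u$.* A block $(Z_i,Z_i')_{i\le B}$ defines the operator
$$\hat Pg(x)=\sum_{i=1}^B\frac{p(x,Z_i')\,g(Z_i')}{p(x,Z_i')+Bp_B(Z_i')}.$$
With $\hat P_j$ obtained from pilot block $j$, set
$$f_0=\min(f,3R),\qquad f_j=\min(\hat P_jf_{j-1},3R),\qquad\hat u=\sum_{j=0}^{K-1}f_j.$$
This is value iteration on random nodes, in the spirit of Rust (1997).

*Calibrating a production block.* Let $Y_1,\dots,Y_B$ be the initial states of the transitions in pilot block $\ell$. For the weights $q$ of production block $t$, put $\bar q_i=q_i1\{q_i\le\tau\}$. Let $M=4KR$. Starting from $w_1=0\in\mathbb R^B$, compute
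$$w_{l+1}=\operatorname{clip}\Big(w_l+\frac{\hat u(Y_l)-w_l\cdot\bar q(Y_l)}{K\tau}\,\bar q(Y_l)\Big),\qquad 1\le l\le B,\tag{5}$$
where clip is the Euclidean projection onto $[-M,M]^B$. Set $v^t=B^{-1}\sum_{l=1}^Bw_l$ and $g_t=v^t\cdot q$.

The calibrated look-ahead estimator is
$$\hat\pi_n(y)=\frac1{BL}\sum_{i=1}^B\Big[\sum_{t=0}^{L-1}\big(p(Z_i^t,y)-g_t(Z_i^{t+1})+v_i^t\big)+\hat u(Z_i^L)-\hat u(Z_i^0)\Big].\tag{6}$$

**REMARK 1.** The estimator (6) is path-based and needs $O(nB)$ evaluations of $p$. In §4, $B$ may tend to infinity arbitrarily slowly. In §5, $B$ is within a logarithmic factor of $n$. Our comparisons therefore concern runlength rather than total computing time. They are most relevant when transitions are expensive or the path is given.

## 3. Finite-sample behaviour of the calibrated estimator

In the *decoupled model*, the extracted pieces are independent and each starts from $\pi$.

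**LEMMA 1.** *Under (4), the total variation distance between the law of the pieces under $\mathbb P_\mu$ and the decoupled law is at most*
$$\|\mu P^\ell-\pi\|_{TV}+nDe^{-\ell/D}.$$
*This tends to zero for every $\mu$.*

**PROOF.** Replace the initial law of each piece by $\pi$, in chronological order. The first replacement costs $\|\mu P^\ell-\pi\|_{TV}$. At each later replacement, the preceding piece ends in a state with law $\pi$. The cost is therefore at most $\int\pi(dx)\|P^\ell(x,\cdot)-\pi\|_{TV}\le De^{-\ell/D}$. There are at most $n$ pieces. The last assertion follows from (4) and bounded convergence. □

For the rest of this section we work in the decoupled model. For a block $(Z_i,Z_i')_{i\le B}$, let $\|\cdot\|_B$ be the norm of $L^2(p_B\,d\gamma)$, and define
$$\rho=\tau+\mathbb P(q_1(Z_1')>\tau).$$
Note that $\mathbb Ep_B(z)=\pi(z)$ and $\mathbb Eq_1(Z_1')\le\rho$. This one number controls each approximation made within a block.

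**LEMMA 2.** *Under Assumption 1:*

(a) $\mathbb E\int(\sqrt{p_B(z)}-\sqrt{\pi(z)})^2\gamma(dz)\le2\rho$.

(b) *If $|v|\le R$, then* $\mathbb E\|\sum_iv(Z_i)q_i-P^*v\|_B^2\le4R^2\rho$.

(c) *If $0\le g\le3R$, then* $\mathbb E\|\hat Pg-Pg\|^2\le18R^2\rho$.

(d) $\rho\le13\tau+25\,\mathbb P(\Lambda>\tau B/4)$.

**PROOF.** Realize $\Lambda$ as $k(Z_1,Z_1')$.

(a) Put $U_j(z)=j^{-1}\sum_{i\le j}k(Z_i,z)$ and $\eta_j=\mathbb E[\Lambda/(\Lambda+j)]$. For $i\ge2$, the variable $k(Z_i,Z_1')$ has conditional mean one given $(Z_1,Z_1')$. Write $\sqrt{U_j}=U_j/\sqrt{U_j}$. Symmetry and conditional Jensen give
$$\mathbb E\,\pi\big(\sqrt{U_j}\big)=\mathbb E\,U_j(Z_1')^{-1/2}\ge\mathbb E\Big(\frac j{\Lambda+j-1}\Big)^{1/2}\ge1-\eta_j.\tag{7}$$
The left side of (a) equals $2-2\mathbb E\pi(\sqrt{U_B})$, so it is at most $2\eta_B$. Jensen's inequality also gives
$$\rho\ge\mathbb Eq_1(Z_1')\ge\mathbb E[\Lambda/(\Lambda+B-1)]\ge\eta_B.$$

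(b) Let $G=\sum_iv(Z_i)q_i$, and let $G'$ be the same weighted average with $Z_1$ omitted. Put $\xi=v(Z_1)-P^*v(Z_1')$. Expanding one factor of the square and using symmetry,
$$\mathbb E\|G-P^*v\|_B^2=\mathbb E\big[\xi\,(G-P^*v)(Z_1')\big].$$
Since $\mathbb E[\xi\mid Z_1',Z_2,\dots,Z_B]=0$, the right side equals $\mathbb E[\xi\,(G-G')(Z_1')]$. Now $|\xi|\le2R$ and $G-G'=q_1(v(Z_1)-G')$. The expectation is therefore at most $4R^2\mathbb Eq_1(Z_1')$.

(c) Condition on $Z_1,\dots,Z_B$, and put
$$c(x)=\int\frac{p(x,z)^2}{p(x,z)+Bp_B(z)}\gamma(dz)\le1.$$
The summands of $\hat Pg(x)$ are conditionally independent. Their means add to
$$\int\frac{Bp_B(z)p(x,z)g(z)}{p(x,z)+Bp_B(z)}\gamma(dz),$$
which is within $3Rc(x)$ of $Pg(x)$. Their second moments add to at most $9R^2c(x)$. Hence $\mathbb E\|\hat Pg-Pg\|^2\le18R^2\,\mathbb E\pi c$. Finally, $\mathbb E\pi c$ is the mean of $q_1(Z_1')$ in a block of size $B+1$. Adding a transition to a block can only decrease $q_1$, so this mean is at most $\rho$.

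(d) Let $U'=(B-1)^{-1}\sum_{i\ge2}k(Z_i,Z_1')$. By (7), $\mathbb E(\sqrt{U'}-1)^2\le2\eta_{B-1}$. Since $(1-2^{-1/2})^2>1/12$, we get $\mathbb P(U'<1/2)\le24\eta_{B-1}$. If $U'\ge1/2$ and $q_1(Z_1')>\tau$, then $\Lambda>\tau(B-1)/2\ge\tau B/4$. Also $\eta_{B-1}\le\tau/2+\mathbb P(\Lambda>\tau B/4)$. These three facts give (d). □

Let $\Pi$ be the orthogonal projection of $L^2(\pi)$ onto $\ker P$, and put $h=\Pi u$. Define
$$A(R)=\inf_{|v|\le R}\|u-P^*v\|.$$
Bounded functions are dense in $L^2(\pi)$, and the range of $P^*$ is dense in $(\ker P)^\perp$. Therefore $A(R)\downarrow\|h\|$ as $R\to\infty$. Define also
$$\delta=\sum_{j<K}\min\{\|(f-3R)^+\|,De^{-j/D}\}+\sum_{j\ge K}De^{-j/D}+K^2R\rho^{1/2},\tag{8}$$
and let $\bar h=(BL)^{-1}\sum_{i=1}^B\sum_{t=0}^{L-1}h(Z_i^{t+1})$.

**PROPOSITION 3.** *Suppose that Assumption 1 and (4) hold. In the decoupled model, for an absolute constant $C$,*
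$$\Big(BL\;\mathbb E\big(\hat\pi_n(y)-\pi(y)-\bar h\big)^2\Big)^{1/2}\le\Big(\big((1+K^{-1})A(R)+C\delta\big)^2-\|h\|^2\Big)^{1/2}+C\delta.$$

**PROOF.** For a random function $e$, write $|||e|||=(\mathbb E\|e\|^2)^{1/2}$ and $|||e|||_B=(\mathbb E\|e\|_B^2)^{1/2}$. The two agree when $e$ is independent of the block defining $p_B$.

*Step 1: the error in $\hat u$.* Since $0\le Pf_{j-1}\le3R$, truncation at $3R$ can only bring $\hat P_jf_{j-1}$ closer to $Pf_{j-1}$. Lemma 2(c), applied conditionally on the earlier blocks, gives $|||f_j-Pf_{j-1}|||\le3R(2\rho)^{1/2}$. Because $P$ is a contraction,
$$|||f_j-P^jf_0|||\le3jR(2\rho)^{1/2}.$$

Put $c_0=K\pi f_0\in[0,3KR]$, $\tilde u=u+c_0$, and $f^\sharp=(f-3R)^+$. Then
$$\tilde u-\sum_{j<K}P^jf_0=\sum_{j<K}(P^jf^\sharp-\pi f^\sharp)+\sum_{j\ge K}(P^jf-\pi f).$$
By contraction and (4), the norm of this function is at most the first two terms of (8). Consequently
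$$|||\hat u-\tilde u|||\le3\delta.\tag{9}$$

*Step 2: changing the norm.* Fix a production block and drop the index $t$. The function $\sum_i(q_i-\bar q_i)$ takes values in $[0,1]$, and
$$\mathbb E\int p_B\sum_i(q_i-\bar q_i)\,d\gamma=\mathbb P(q_1(Z_1')>\tau)\le\rho.$$
Hence $|||w\cdot(q-\bar q)|||_B\le M\rho^{1/2}$ for every random $w\in[-M,M]^B$.

If $|e|\le2M$, the triangle inequality in $L^2(\gamma)$ gives
$$\big|\|e\|_B-\|e\|\big|\le2M\|\sqrt{p_B}-\sqrt\pi\|_{L^2(\gamma)}.$$
Apply this to $e=\hat u-w\cdot\bar q$ and use Lemma 2(a). For every such $w$ we obtain
$$\Big|\,|||\hat u-w\cdot q|||_B-|||\hat u-w\cdot\bar q|||\,\Big|\le4M\rho^{1/2}\le8\delta.\tag{10}$$

*Step 3: the calibration error.* Fix a function $v^*$ with $|v^*|\le R$, and put $w_i^*=v^*(Z_i)+c_0$. Then $w^*\in[-M,M]^B$. Since $\sum_iq_i=1$ wherever $p_B>0$, Lemma 2(b) and (9) give
$$|||\hat u-w^*\cdot q|||_B\le\|u-P^*v^*\|+4\delta.\tag{11}$$

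We analyze (5) by the standard Widrow–Hoff argument (Cesa-Bianchi et al. 1996). Let $\theta=1/(K\tau)$, let $r_l=\hat u(Y_l)-w_l\cdot\bar q(Y_l)$, and define $r_l^*$ in the same way from $w^*$. We have $|\bar q|^2\le\tau$, and projection does not increase the distance to $w^*$. Thus
$$\begin{aligned}|w_{l+1}-w^*|^2-|w_l-w^*|^2&\le2\theta r_l(r_l^*-r_l)+\theta^2\tau r_l^2\\&\le\theta\big((r_l^*)^2-(1-K^{-1})r_l^2\big).\end{aligned}$$
Sum over $l$ and use $|w^*|^2\le BM^2$. The point $Y_l$ has law $\pi$ and is independent of $(w_l,w^*,\hat u,\bar q)$. Taking expectations and using convexity yields
$$(1-K^{-1})\,|||\hat u-v\cdot\bar q|||^2\le|||\hat u-w^*\cdot\bar q|||^2+K\tau M^2.$$
Here $(K\tau)^{1/2}M\le4\delta$, and $(1-K^{-1})^{-1/2}\le1+K^{-1}$ because $K\ge2$. Combine this with (9)–(11) and take the infimum over $v^*$. For $e_t=\tilde u-g_t$, the result is
$$|||e_t|||_B\le(1+K^{-1})A(R)+C\delta.\tag{12}$$

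*Step 4: removing $h$.* Since $Ph=0$ almost everywhere, we have $\pi h=0$ and
$$\int g_th\,p_B\,d\gamma=B^{-1}\sum_iv_i^tPh(Z_i^t)=0\quad\text{a.s.}$$
Therefore $\mathbb E\int e_th\,p_B\,d\gamma=\langle u,h\rangle=\|h\|^2$, and
$$|||e_t-h|||_B^2=|||e_t|||_B^2-\|h\|^2.\tag{13}$$

*Step 5: the martingale decomposition.* Poisson's equation, (2) and (6) give, almost surely,
$$\begin{aligned}BL\big(\hat\pi_n(y)-\pi(y)-\bar h\big)={}&\sum_{t,i}\big[(e_t-h)(Z_i^{t+1})-P(e_t-h)(Z_i^t)\big]\\&+\sum_i\big[(\tilde u-\hat u)(Z_i^0)-(\tilde u-\hat u)(Z_i^L)\big].\end{aligned}$$
The function $e_t$ is determined by the pilot blocks and $(Z_i^t)_{i\le B}$. Given the pilot blocks and the segments up to time $t$, the time-$t$ terms of the first sum are independent and centered. All terms of that sum are therefore orthogonal, and its second moment is at most $B\sum_t|||e_t-h|||_B^2$.

Given the pilot blocks, the terms of the second sum are independent, and they are centered by stationarity. By (9), its second moment is at most $36B\delta^2$. The proposition now follows from (12) and (13). □

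## 4. Computing densities with the least asymptotic variance

The following choice of parameters requires no knowledge of the chain. Take any $B\to\infty$ with $B\le n/\ell^3$, and put $\tau=B^{-1/2}$. Let $\hat\rho$ be $\tau+\ell^{-1/4}$ plus the fraction of the pilot blocks $\ell+1,\dots,2\ell$ in which $q_1(Z_1')>\tau$. Set
$$K=R=\max\{2,\lfloor\hat\rho^{-1/8}\rfloor\}.$$
Since $\hat\rho\ge\ell^{-1/4}$, we have $K\le\ell$.

**THEOREM 4.** *Suppose that Assumptions 1 and 2 hold and that $y_1,\dots,y_J$ are admissible. With the parameters above, and for every initial distribution,*
$$n^{1/2}\big(\hat\pi_n(\vec y)-\pi(\vec y)\big)\Rightarrow N(0,\Sigma^*),\qquad\Sigma^*_{ij}=\langle\Pi u_{y_i},\Pi u_{y_j}\rangle.$$
*The matrix $\Sigma-\Sigma^*$ is nonnegative definite. Under $\mathbb P_\pi$, for each admissible $y$,*
$$\hat\pi_n(y)-\pi(y)=\frac1n\sum_{j=1}^{n-1}\Pi u_y(X_j)+o_P(n^{-1/2}).\tag{14}$$

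**PROOF.** Work first in the decoupled model. Lemma 2(d) shows that $\rho\to0$. Chebyshev's inequality gives $\mathbb P(\rho\le\hat\rho)\to1$ and $\hat\rho\to0$ in probability. Hence $K=R\to\infty$ in probability. With probability tending to one,
$$K^2R\rho^{1/2}\le\hat\rho^{1/8}.$$
The first two terms of (8) vanish as $K,R\to\infty$, by dominated convergence. Thus $\delta\to0$ and $A(R)\to\|h\|$ in probability.

The blocks defining $\hat\rho$ are used nowhere else, so Proposition 3 applies conditionally on them. It gives $\hat\pi_n(y)-\pi(y)-\bar h=o_P(n^{-1/2})$. By Lemma 1, this also holds under $\mathbb P_\pi$.

Under $\mathbb P_\pi$, the variables $h(X_j)$ are stationary ergodic martingale differences. They are orthogonal and $BL/n\to1$, so (14) follows. The CLT for square-integrable sequences of this kind (Billingsley 1961) and the Cramér–Wold device give the limit under $\mathbb P_\pi$. Lemma 1 extends it to every initial distribution.

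Finally, let $u$ be a linear combination of the $u_{y_i}$, and put $w=u-\Pi u$. Then
$$\|u\|^2-\|Pu\|^2-\|\Pi u\|^2=\|w\|^2-\|Pw\|^2\ge0.\qquad\square$$

**COROLLARY 5.** *Suppose in addition that $\ker P\subseteq\ker P^*$, as is true for a reversible chain. Then $\hat\pi_n(y)-\pi(y)=o_P(n^{-1/2})$ for $\gamma$-almost every admissible $y$. If $P$ is injective on $L^2(\pi)$, this holds for every admissible $y$.*

**PROOF.** If $g\in\ker P$, then $\pi g=0$ and $P^*g=0$. Poisson's equation gives $\langle u_y,g\rangle=\int\pi(dx)g(x)p(x,y)$. As a function of $y$, the integral is a $\gamma$-density of the zero measure $(P^*g)\,d\pi$. Apply this to a countable dense subset of $\ker P$. The injective case is immediate. □

We next show that the remaining variance cannot in general be removed. Let $H$ be the space of bounded measurable $g$ with $Pg=0$ $\pi$-almost everywhere. For $g\in H$, restrict the chain to an absorbing set of full $\pi$-measure on which $Pg=0$. Every full set contains such a set (Meyn and Tweedie 1993, Proposition 4.2.3).

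For small $\theta$, the *same function* $p$ is then a transition density with respect to $(1+\theta g)\,d\gamma$. A path-based estimator is therefore the same statistic in all these models. Denote the perturbed kernel by $P_\theta$ and its stationary law by $\pi_\theta$, and put $\pi_\theta(y)=\int\pi_\theta(dx)p(x,y)$.

Let $\mathbb P_{n,g}$ be the law of the run when $X_0\sim\pi$ and $\theta=n^{-1/2}$. An estimator $T_n$ is *regular* if $n^{1/2}(T_n-\pi_{n^{-1/2}}(\vec y))$ has a limit law under $\mathbb P_{n,g}$ that does not depend on $g\in H$.

**THEOREM 6.** *Under the hypotheses of Theorem 4, $\hat\pi_n(\vec y)$ is regular. If $H$ is dense in $\ker P$, then the limit law of every regular path-based estimator is the convolution of $N(0,\Sigma^*)$ with another probability law.*

**PROOF.** The kernel $P_\theta$ lies between $(1-|\theta|\|g\|_\infty)P$ and $(1+|\theta|\|g\|_\infty)P$. For small $\theta$, it therefore satisfies Assumption 2 with uniform constants. In particular, $\pi_\theta$ exists and $\pi_\theta V$ is bounded.

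Let $F/V^{1/2}$ be bounded. By (3), the equation $\tilde F-P\tilde F=F-\pi F$ has a solution with $\tilde F/V^{1/2}$ bounded. Stationarity of $\pi_\theta$ gives
$$\pi_\theta F-\pi F=\pi_\theta(P_\theta-P)\tilde F=\theta\,\pi_\theta P(g\tilde F)=O(\theta).$$
Apply this first to $F=p(\cdot,y)$ and then to $F=P(gu_y)$. We obtain
$$\pi_\theta(y)=\pi(y)+\theta\langle g,u_y\rangle+O(\theta^2).\tag{15}$$
Taylor expansion and the ergodic theorem give, under $\mathbb P_\pi$,
$$\log\frac{d\mathbb P_{n,g}}{d\mathbb P_{n,0}}=n^{-1/2}\sum_{j=1}^{n-1}g(X_j)-\tfrac12\|g\|^2+o_P(1).\tag{16}$$
The first term is linear in $g$ and asymptotically $N(0,\|g\|^2)$.

The Hájek–Le Cam convolution theorem (van der Vaart and Wellner 1996, Theorem 3.11.2) applies under (15) and (16). It states that every regular limit law has a centered Gaussian convolution factor whose covariance is the Gram matrix of the projections of the $u_{y_i}$ onto the closure of $H$. If that closure is $\ker P$, the matrix is $\Sigma^*$.

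By (14), (16) and Le Cam's third lemma, $n^{1/2}(\hat\pi_n(\vec y)-\pi(\vec y))$ is asymptotically normal under $\mathbb P_{n,g}$. Its limiting covariance is $\Sigma^*$ and its limiting means are $\langle g,\Pi u_{y_i}\rangle=\langle g,u_{y_i}\rangle$. Together with (15), this proves regularity. □

## 5. Computing densities at rates faster than $n^{-1/2}$

We now quantify how well $u$ can be approximated from the range of $P^*$, and how large $\Lambda$ can be. Fix $s,\alpha\in(0,1]$.

**ASSUMPTION 3.** *With the constant $D$ of (4), enlarged if necessary:*

(i) *for every $t\in(0,1]$ there is a bounded $v$ with* $\|u_y-P^*v\|+t\|v\|_\infty\le Dt^s$;

(ii) *for every real $N\ge1$,* $\mathbb P(\Lambda>DN^{1-\alpha})\le DN^{-\alpha}$.

**REMARK 2.** Part (i) is a source condition of the kind used for inverse problems (Engl et al. 1996). Part (ii) holds with $\alpha=\kappa/(1+\kappa)$ if $\mathbb E\Lambda^\kappa<\infty$, and with $\alpha=1$ if $\Lambda$ is bounded. The variable $\log\Lambda$ is the information density, whose role in approximation by random mixtures goes back to Han and Verdú (1993). Neither part refers to a dimension or a metric.

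Let $\mathcal C(s,\alpha,D)$ be the class of chains and admissible points $y$ that satisfy Assumptions 1–3 and (4). In this section we take
$$B=\lfloor n/\ell^3\rfloor,\qquad K=\ell,\qquad R=DB^{\alpha(1-s)/2},\qquad\tau=4DB^{-\alpha},$$
and project $\hat\pi_n(y)$ onto $[0,D]$.

**THEOREM 7.** *There is a constant $C_D$, depending only on $D$, such that for all sufficiently large $n$,*
$$\sup_{\mathcal C(s,\alpha,D)}\Big(\mathbb E_\pi\big(\hat\pi_n(y)-\pi(y)\big)^2\Big)^{1/2}\le C_D\,n^{-(1+s\alpha)/2}(\log n)^7.$$
*For each member of the class, the same rate holds in probability under every initial distribution.*

**PROOF.** Letting $t\downarrow0$ in Assumption 3(i) shows that $h=0$. Now put $t=B^{-\alpha/2}$, so that $R=Dt^{s-1}$, and take $v$ from that assumption. Then $|v|\le R$, and $e=u-P^*v$ satisfies $\|e\|\le Dt^s$. In particular, $A(R)\le Dt^s$.

Since $\pi f\le D\le R$, Poisson's equation gives
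$$f=\pi f+(I-P)P^*v+(I-P)e\le3R+|e-Pe|\qquad\pi\text{-a.e.}$$
Hence $\|(f-3R)^+\|\le2Dt^s$.

Next, $\tau B/4=DB^{1-\alpha}$. Lemma 2(d) and Assumption 3(ii) therefore give $\rho\le77Dt^2$. Also $e^{-\ell/D}\le C_Dn^{-1/2}\le C_Dt^s$. Substitution in (8) yields $\delta\le C_D\ell^2t^s$.

By Proposition 3, the root mean squared error in the decoupled model is at most
$$C_Dn^{-1/2}\ell^2B^{-s\alpha/2}\le C_D'n^{-(1+s\alpha)/2}\ell^{7/2}.$$
Projection onto $[0,D]$ does not increase the error, and it bounds the error by $D$. By Lemma 1, passing to $\mathbb P_\pi$ adds at most $nD^3e^{-\ell/D}$ to the mean squared error. This is smaller than every power of $1/n$. The final assertion also follows from Lemma 1. □

The exponent in Theorem 7 cannot be improved for any $s$ and $\alpha$.

**THEOREM 8.** *There is an absolute constant $D_0$ with the following property. If $D\ge D_0$ and $n\ge4^{1/\alpha}$, then every path-based estimator $T_n$ satisfies*
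$$\sup_{\mathcal C(s,\alpha,D)}\Big(\mathbb E_\pi\big(T_n-\pi(y)\big)^2\Big)^{1/2}\ge\tfrac18\,n^{-(1+s\alpha)/2}.$$

**PROOF.** Put $m=\lceil n^{1-\alpha}\rceil$, $\epsilon=m/n$, and $F=\epsilon^{-(1-s)/2}$. Then $n^{-\alpha}\le\epsilon\le2n^{-\alpha}\le1/2$.

Take $S=\{0,1,\dots,m,1',\dots,m',y\}$. Let $\gamma$ give mass one to every state other than $y$. The target $y$ has mass zero, as it would under Lebesgue measure. With $\nu=\frac12\delta_0+\frac1{2m}\sum_{i=1}^m\delta_i$, define
$$P(0,\cdot)=(1-\epsilon)\nu+\epsilon\delta_0,\qquad P(i,\cdot)=(1-\epsilon)\nu+\epsilon\delta_{i'},$$
$$P(i',\cdot)=\delta_i,\qquad P(y,\cdot)=\nu.$$
For $\sigma\in\{0,1\}^m$, let $f=p(\cdot,y)$ equal $F\sigma_i$ at $i'$ and zero elsewhere. The law of the chain does not depend on $\sigma$. It is reversible, and with $\zeta=1+\epsilon/2$,
$$\pi(0)=\frac1{2\zeta},\qquad\pi(i)=\frac1{2m\zeta},\qquad\pi(i')=\frac1{2n\zeta}.$$

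We first check that every $\sigma$ gives a member of the class. All constants $C$ below are absolute.

For every $x$ we have $P^2(x,\cdot)\ge\nu/4$, so $P^2$ contracts oscillations by the factor $3/4$. Moreover, $0\le Pf\le\epsilon F\le1$ and $\|f\|^2\le\epsilon F^2\le1$. Thus Assumption 2 holds with $S_0=S$ and $V=1+f^2$, and (4) holds with $W=C(1+f)$. Summing the series for $u$ gives $|u-f|\le C\epsilon F$. Hence $\|u\|\le CF\epsilon^{1/2}$ and $|u|\le CF$.

Let $v_1(i)=F\sigma_i$ for $1\le i\le m$. At all other states, let $v_1$ equal
$$-\frac{1-\epsilon}{1+\epsilon}\cdot\frac Fm\sum_i\sigma_i.$$
Direct substitution gives $Pv_1=f$ $\pi$-almost everywhere. Since $P=P^*$, it follows that $u=P^*(v_1-\pi f+u)$, and the function in parentheses is bounded by $CF$. Using either this function or zero in Assumption 3(i) gives the bound
$$CF\min(t,\epsilon^{1/2})\le CF\epsilon^{(1-s)/2}t^s=Ct^s.$$

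For transitions within $\{0,\dots,m\}$ we have $k\le2$. The remaining stationary transitions have total probability at most $2n^{-\alpha}$, and on them $k=2m\zeta\le6n^{1-\alpha}$. Considering $N<n$ and $N\ge n$ separately verifies Assumption 3(ii) for $D\ge6$.

Now let the $\sigma_i$ be independent fair bits. A path-based estimator learns $\sigma_i$ only if $i'$ is visited, which has probability at most $n\pi(i')\le1/2$. Given the data, the other bits remain independent and fair. Since $\pi(y)=F\sum_i\sigma_i/(2n\zeta)$, the Bayes risk for squared error is at least
$$\frac{F^2}{4n^2\zeta^2}\cdot\frac14\cdot\frac m2=\frac{\epsilon^s}{32\zeta^2n}\ge\frac{n^{-1-s\alpha}}{50}.$$
The maximal risk is at least the Bayes risk. □

## 6. Examples

In the first two examples $p$ is positive and $u$ is nonconstant. Thus $\Sigma=\mathbb E_\pi\operatorname{var}(u(X_1)\mid X_0)>0$, and the ordinary look-ahead estimator has error of exact order $n^{-1/2}$. Constants in this section may depend on the dimension $d$.

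**EXAMPLE 1.** Consider a ring of $d\ge2$ noisy oscillators. The state is a vector of angles, $\gamma$ is the uniform law on the torus, and $p(x,z)=\phi(z-G(x))$, where
$$G_i(x)=x_i+\omega_i+\lambda\sin(x_{i+1}-x_i),\qquad\phi(w)=\sum_{m\in\mathbb Z^d}e^{-a|m|_1}e^{\mathrm im\cdot w}.$$
Indices are cyclic, $|\lambda|<1/2$, and $a>0$. The noise coordinates are independent wrapped Cauchy variables, and $G$ is a diffeomorphism.

The function $\phi$ is bounded above and away from zero. Hence Assumption 2 holds with a constant $V$, every $y$ is admissible, $u$ is bounded, and we may take $\alpha=1$.

Choose $b>0$ with $b+|\lambda|\sinh(2b)<a$. On the strip $|\operatorname{Im}x|_\infty\le b$, this inequality keeps $|\operatorname{Im}G(x)|_\infty$ below $a$. The identities
$$\pi(z)=\int\phi(z-G(x))\pi(dx),\qquad u(x)=\phi(y-G(x))-\pi(y)+\int\phi(z-G(x))u(z)\gamma(dz)$$
show that $\psi(z)=u(z)\pi(z)$ extends holomorphically to a neighbourhood of the strip. Its Fourier coefficients are therefore $O(e^{-b|m|_1})$.

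Let $\psi_T$ be its Fourier sum over $|m|_1\le T$. Then $\psi_T=\phi*\chi_T$ for a trigonometric polynomial $\chi_T$, and
$$\|\psi-\psi_T\|_\infty\le C(1+T)^de^{-bT},\qquad\|\chi_T\|_\infty\le C(1+T)^de^{(a-b)T}.$$
For $v(x)=\chi_T(G(x))|\det G'(x)|/\pi(x)$, a change of variables gives $P^*v(z)=\psi_T(z)/\pi(z)$. Take $t=e^{-aT}$. Running the argument with a slightly larger $b$ absorbs the factor $(1+T)^d$, and proves Assumption 3(i) with $s=b/a$.

For $a=1$ and $\lambda=1/4$, we may take $b=3/5$. Theorem 7 then gives root mean squared error $O(n^{-4/5}(\log n)^7)$ for every $d$ and all frequencies $\omega_i$.

**EXAMPLE 2.** Let $X_{j+1}=QX_j+\xi_{j+1}$ in $\mathbb R^d$, with independent $N(0,I-QQ^\top)$ innovations. Suppose that the singular values of $Q$ lie in $[r_0,r]\subset(0,1)$. The stationary law is $N(0,I)$, and the chain need not be reversible. Assumption 2 and admissibility hold with $V$ a large multiple of $1+|x|^2$.

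By the singular value decomposition, $\log\Lambda$ is a constant plus $\frac12\sum_ir_i(N_i^2-\tilde N_i^2)$. Here the $r_i$ are the singular values and $N_i,\tilde N_i$ are independent standard normals. Thus $\mathbb E\Lambda^\kappa<\infty$ for $\kappa<1/r$, and Assumption 3(ii) holds for every $\alpha<1/(1+r)$.

For part (i), write $e_\eta(x)=e^{\mathrm i\eta\cdot x}$. Gaussian conditioning gives
$$P^*e_{Q^{-1}\eta}=\exp\big(-\tfrac12(|Q^{-1}\eta|^2-|\eta|^2)\big)e_\eta.\tag{17}$$
For $j\ge1$, Fourier inversion gives
$$P^{j-1}f(x)=c_d\int e^{-\mathrm iw\cdot y}e^{-(|w|^2-|\eta|^2)/2}e_\eta(x)\,dw,\qquad\eta=(Q^j)^\top w,$$
where $|\eta|\le r|w|$.

Keep $O(\log(2/t))$ terms of the series for $u$. By (4), the remainder has norm $O(t)$. In each retained term, restrict the integral to $|w|\le T$ and invert $P^*$ by (17). Up to powers of $1+T$ and $\log(2/t)$, the additional error is at most $Ce^{-(1-r^2)T^2/2}$, and the preimage is bounded by $Ce^{(r^2/r_0^2-1)T^2/2}$. Choosing $T$ so that $t=e^{-r^2(r_0^{-2}-1)T^2/2}$ proves part (i) for every
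$$s<\frac{r^{-2}-1}{r_0^{-2}-1}.$$

After rescaling, Example 2 of Henderson and Glynn (2001) has $Q=I/2$. We may then take $s$ near $1$ and $\alpha$ near $2/3$. The error is $O(n^{-5/6+\epsilon})$ for every $\epsilon>0$, in every dimension.

**EXAMPLE 3.** The ordinary estimator can already be efficient. On the circle with its uniform law, let $p(x,z)=1+\frac12\cos x\sin z$. Then $\pi(z)=1$ and $u_y(x)=\frac12\sin y\cos x$. The null space of $P$ is the orthogonal complement of $\{1,\sin\}$. It contains $u_y$, and its bounded elements are dense in it. Hence $\Sigma^*=\Sigma=\frac18\sin^2y$. When $\sin y\ne0$, Theorem 6 shows that no regular path-based estimator converges faster than $n^{-1/2}$.

## 7. Conclusions

The values of the transition density between visited states contain information that the look-ahead average does not use. Under Assumptions 1 and 2, they remove all of its asymptotic variance except the part carried by $\ker P$. Under Assumption 3, they yield the exponent $(1+s\alpha)/2$, which is minimax among path-based estimators.

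Our results concern finitely many target points and a runlength fixed in advance. We have not proved almost sure or functional limit theorems for the calibrated estimator. The following questions also remain open.

1. Can the rate in Theorem 7 be attained without knowing $s$, $\alpha$ and $D$?
2. How many evaluations of $p$ does that rate require?
3. What is the efficiency bound when bounded functions are not dense in $\ker P$?
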